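# Small Bisimulations That No Efficient Encoder Can Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimulation-based representation learning presumes that if an environment is equivalent to a small latent model, then a network of reasonable size can map states onto that model. We show that this presumption can fail by almost the largest possible margin. For every $\delta>0$, we construct environments with $n$-bit states, polynomial-size simulators, horizon at most $n^\delta$, and an exact bisimulation with at most $n^\delta$ classes. Unless the polynomial hierarchy collapses, every polynomial-size encoder with at most $n-n^\delta$ output bits is, along an infinite sequence of $n$, asymptotically no better in bisimulation distance than a constant encoder. For control, we show that small bisimulations guarantee small encoders, or even small policies with a constant fraction of the optimal return, if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. In contrast, the kernel representation KROPE always has a short, polynomial-size approximate encoder, on which regularized least-squares policy evaluation is stable for every data distribution. Our main tool is a sum-check protocol with a random prover whose hidden error is a small Markov chain.

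## 1. Introduction

The stability of offline value function learning depends on how states are represented. Bisimulation offers a principled representation: merge states that have the same reward and the same distribution over merged next states. The resulting function class is Bellman complete (Chen & Jiang, 2019), and it can be exponentially smaller than the tabular class. Many methods therefore train a neural encoder to approximate a bisimulation (Gelada et al., 2019; Castro, 2020; Zhang et al., 2021).

Pavse et al. (2025) give two arguments that such representations stabilize policy evaluation. Their method, KROPE, learns features whose inner products solve a kernel Bellman equation. The first argument derives stability of least-squares policy evaluation (LSPE) from that equation. The second shows that KROPE induces an exact bisimulation when distinct abstract states have distinct rewards. Under that assumption, the reward function is itself the encoder.

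Without the assumption, it is unclear whether a small encoder exists at all. Analyses of representation learning usually assume that the encoder class contains the desired representation (e.g., Chang et al., 2022). This seems harmless when the dynamics are easy to simulate, the value function is easy to approximate, and the latent model is small. We ask:

> ***If an efficiently simulated environment has a small bisimulation, can some efficient encoder approximate one?***

The answer is negative, and it separates the two arguments above. Our contributions are:

1. We show that the bisimulation map from a polynomial-size simulator onto one explicit, polynomial-size latent model can encode an arbitrary polynomial-space computation (Section 3.1).
2. We prove that efficient encoders can be forced to keep almost the whole state. In our examples $\delta\log_2 n$ bits suffice for an exact bisimulation, but $n-n^\delta$ efficiently computed bits are no better than none (Section 3.2).
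3. We prove that a small bisimulation does not imply a small, useful policy, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. This condition is exact (Section 3.3).
4. We show that KROPE avoids the obstruction in every policy evaluation problem (Section 3.4).

The lower bounds concern the existence of an encoder, so more data or training cannot remove them.

## 2. Background

We fix the computational model, define the quality of an encoder, and review earlier results.

### 2.1. Problem Setup and Notation

An MDP has states $\mathcal X\subseteq\{0,1\}^n$, actions given by the bit strings of a fixed length, transitions $P$, rewards $r\in[0,1]$, start distribution $d_0$, and discount $\gamma$. Its horizon is $H=1/(1-\gamma)$.

Fixing a target policy gives a one-action MDP on state-action pairs. We work with one-action MDPs except in Section 3.3. We write $P_x=P(\cdot\mid x)$ and $\mathcal Tf=r+\gamma Pf$.

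A *simulator of size* $s\ge n$ consists of Boolean circuits of total size $s$ that compute $r$ and sample $P$ and $d_0$ from fair bits. Encoders and policies are also circuits. They may use random bits and may depend arbitrarily on the environment. This covers finite-precision neural networks whose forward pass takes polynomially many operations.

The class $\mathsf{P/poly}$ contains the problems with polynomial-size circuits, and $\mathsf{P^{NP}/poly}$ also allows SAT gates. If $\mathsf{PSPACE}\subseteq\mathsf{P^{NP}/poly}$, the polynomial hierarchy collapses to its third level, by the relativized theorem of Karp & Lipton (1980).

### 2.2. Bisimulations and Distortion

A *latent model* for an encoder $\phi$ is any finite MDP $(\mathcal Z,\bar P,\bar r)$ with discount $\gamma$ and rewards in $[0,1]$ whose states include the range of $\phi$. Let $\phi_\#P_x$ be the law of $\phi(X')$ for $X'\sim P_x$.

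**Definition 1 (Bisimulation).** A deterministic $\phi$ is an *exact bisimulation* if some latent model satisfies $r(x)=\bar r(\phi(x))$ and $\phi_\#P_x=\bar P_{\phi(x)}$ for every $x$. With several actions, both equalities must hold for each action.

On the disjoint union of the environment and a latent model, the normalized bisimulation metric (Ferns et al., 2004; Castro, 2020) is the unique solution of

$$d(x,z)=(1-\gamma)|r(x)-r(z)|+\gamma\,\mathcal W_d(P_x,P_z).\tag{1}$$

Here $\mathcal W_d$ is the least expected value of $d$ over couplings, and $r,P$ mean $\bar r,\bar P$ on latent states. The solution is a pseudometric bounded by $1$.

**Definition 2 (Distortion).** The distortion of $\phi$ is
$$D(\phi)=\inf_{\text{latent models}}\ \mathbb E_{X_0\sim d_0}\,d(X_0,\phi(X_0)).$$

An exact bisimulation has distortion $0$. Every encoder, including a constant one, has distortion at most $1/2$, since we may take $\bar r\equiv1/2$.

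Small distortion is implied by the usual distributional training criteria. For deterministic $\phi$, applying the triangle inequality inside (1) and unrolling along a trajectory gives

$$D(\phi)\le\sum_{t\ge0}\gamma^t\,\mathbb E\Big[(1-\gamma)\,|r(X_t)-\bar r(\phi(X_t))|+\gamma\,\mathcal W_d\big(\phi_\#P_{X_t},\bar P_{\phi(X_t)}\big)\Big].\tag{2}$$

The term $\mathcal W_d$ is at most the total variation distance. For the Lipschitz latent models of Gelada et al. (2019), it is at most a multiple of their Wasserstein loss. A lower bound on $D$ therefore applies to both losses.

### 2.3. KROPE and Least-Squares Policy Evaluation

For rewards in $[0,1]$, the KROPE kernel is
$$k^\pi(x,y)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[1-|r(X_t)-r(Y_t)|\big],$$
where $(X_t)$ and $(Y_t)$ are independent runs from $x$ and $y$ (Castro et al., 2023; Pavse et al., 2025).

For vector features $\phi$, let $f_\theta=\phi^\top\theta$. Population LSPE with data distribution $\mu$ and ridge weight $\zeta>0$ iterates

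$$\theta\ \mapsto\ \arg\min_{\theta'}\ \|f_{\theta'}-\mathcal Tf_\theta\|_{L^2(\mu)}^2+\zeta\|\theta'\|^2.\tag{3}$$

### 2.4. Related Works

**Computing bisimulations.** Bisimulation metrics of explicitly listed chains are computable in polynomial time (Chen et al., 2012; Calo et al., 2024). Hardness is known for finding and testing aggregations of factored MDPs (Goldsmith & Sloan, 2000; Givan et al., 2003) and for approximate minimization (Kiefer & Tang, 2021). Recent preprints study a related causal distance between randomized computations, which is $\mathsf{PSPACE}$-hard to approximate (arXiv:2612.12703; arXiv:2612.12708). Our question is different. An encoder need not be found efficiently, need not be minimal, and may keep equivalent states apart.

**Representation complexity.** The closest result is by Allender et al. (2002). They use interactive proofs to show that factored MDPs lack small, approximately optimal policies unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. Feng & Zhong (2023) separate the circuit complexities of models, policies and values. Theorem 3 obtains the policy lower bound for MDPs that are exactly bisimilar to a known, small tabular MDP. Theorem 2 needs no actions at all, so the value function is easy to approximate by Monte Carlo.

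**Sources of the techniques.** We use the arithmetization behind $\mathsf{IP}=\mathsf{PSPACE}$ (Lund et al., 1992; Shamir, 1992; Shen, 1992). Masking by random polynomials appears in zero-knowledge sum-check protocols (Ben-Sasson et al., 2017), and our handling of products adapts Beaver (1991). Mossel & Peres (2003) built Markov chains from polynomial secret sharing. Incompressible functions are due to Dubrov & Ishai (2006), and Applebaum et al. (2016) derived them from hardness against nondeterministic circuits. The step we add is to make the hidden error of the whole protocol a Markov chain of polynomial size that does not depend on the input.

## 3. The Cost of Encoding a Bisimulation

We describe the latent model first and then derive its consequences. Proofs are in Appendix B.

### 3.1. The Sum-Check Chain

Let $\mathbb F$ be a field whose size $Q\ge16$ is a power of two, and fix distinct $\xi_1,\dots,\xi_4\in\mathbb F$. A *point* is an element of $\mathbb F^2$. A *curve* is a univariate polynomial $e$ of degree at most $13$. Writing $e_{13}$ for its coefficient of degree $13$, define

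$$\Pi(e)=\big(e_{13},\ e(\xi_1)e(\xi_2)+e(\xi_3)+e(\xi_4)\big)\in\mathbb F^2 .$$

**Definition 3 (Sum-check chain).** The chain $\mathcal L_{T,Q}$ has horizon $H=Q^3$ and these transitions:

1. A point state $(i,u)$ with $1\le i\le T$ moves to the curve state $(i,e)$, with $e$ uniform in $\Pi^{-1}(u)$.
2. A curve state $(i,e)$ moves to the point state $(i-1,(\xi,e(\xi)))$, with $\xi$ uniform in $\mathbb F$.
3. A point state $(0,u)$ moves to the read-out state $[u,0]$.
4. A read-out state $[u,j]$ moves to $[u,\,j+1\bmod Q^2]$.

The reward at $[u,j]$ is the inner product modulo $2$ of $u$ and $j$, written as strings of $2\log_2Q$ bits. All other rewards are $0$.

The chain has $O(TQ^{14})$ states. Distinct points lead to disjoint sets of curves, and distinct curves share at most $13$ points. Hence, when $Q\gg T$, two runs that start apart are unlikely to meet under any step-by-step coupling.

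> **Theorem 1.** Let a fixed deterministic Turing machine compute $h:\{0,1\}^N\to\{0,1\}^k$ from a read-only input in work space $m\ge\log_2N$, where $k$ is a power of two and $2^k\le m$. For every $\varepsilon\in(0,1)$ there is a one-action MDP with binary rewards and a state $x_w$ for each input $w$, such that:
>
> **(a)** States have $N+\mathrm{poly}(m/\varepsilon)$ bits. The transitions, the rewards and the map $w\mapsto x_w$ have circuits of size $\mathrm{poly}(N,m,1/\varepsilon)$.
>
> **(b)** There is an exact bisimulation $\phi^*$ with latent model $\mathcal L_{T,Q}$, where $T,Q\le\mathrm{poly}(m/\varepsilon)$. Moreover, $\phi^*(x_w)=\phi^*(x_{w'})$ if and only if $h(w)=h(w')$.
>
> **(c)** Let $d_0$ be the law of $x_W$ for a random input $W$, let $V$ be a function of $W$, and let $\phi$ be any encoder. If $W'$ is a conditionally independent copy of $W$ given $(V,\phi(x_W))$, then
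> $$D(\phi)\ \ge\ \tfrac12-\tfrac12\sqrt{\Pr[h(W)=h(W')]+\varepsilon}.$$
>
> The degrees of all the polynomial bounds are absolute constants.

The simulator runs an interactive proof about $h(w)$ in which the prover sends random messages. The latent state is the discrepancy between those messages and the truth. The simulator never computes this discrepancy until the last layer, where it becomes easy. The randomness ensures that the law of the next discrepancy depends only on the current one.

### 3.2. Efficient Encoders Cannot Compress

Part (c) says that a useful encoder must retain information about $h$. We choose $h$ so that an efficient circuit can do this only by retaining almost everything.

> **Theorem 2.** For every $\delta\in(0,1)$ there is a sequence of one-action MDPs $M_\ell$ with $n=n_\ell\to\infty$ state bits, simulators of size $\mathrm{poly}(n)$, horizon at most $n^\delta$, and exact bisimulations with at most $n^\delta$ classes, for which the following holds.
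>
> Unless $\mathsf{PSPACE}\subseteq\mathsf{P^{NP}/poly}$, every sequence of possibly randomized encoders $\phi_\ell$ of size $\mathrm{poly}(n)$ with at most $n-n^\delta$ output bits satisfies
> $$\limsup_{\ell\to\infty}D(\phi_\ell)=\tfrac12 .$$

Both numbers are essentially the best possible. A constant encoder attains distortion $1/2$, and the identity attains distortion $0$ with $n$ bits. The theorem places no bound on the size or running time of the latent model.

The result also limits aggregation as a route to Bellman completeness. For deterministic $\phi$, let $\mathcal F^\phi$ be the functions $\mathcal X\to[0,H]$ that are constant on each cell of $\phi$. Its inherent Bellman error is
$$\mathrm{IBE}(\phi)=\sup_{f\in\mathcal F^\phi}\ \inf_{g\in\mathcal F^\phi}\|g-\mathcal Tf\|_\infty .$$

**Corollary 1.** Under the hypotheses of Theorem 2, deterministic encoders satisfy $\limsup_\ell\mathrm{IBE}(\phi_\ell)\ge1/4$, although $\mathrm{IBE}(\phi^*)=0$.

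> **Takeaway #1: Existence of encoders.** Simple dynamics and a tiny exact latent model do not imply that any polynomial-size network can compress the state while approximately preserving its behavior.

### 3.3. Connection to Control

With actions, one might hope to exploit a small bisimulation without computing it. In the worst case, the two tasks stand or fall together.

> **Theorem 3.** Consider MDPs with a simulator of size $s$, horizon $H$, and an exact bisimulation with $K$ classes. The following are equivalent.
>
> **(a)** $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.
>
> **(b)** Every such MDP has an exact bisimulation with $\mathrm{poly}(s,K)$ classes that is computed by a circuit of size $\mathrm{poly}(s,K)$.
>
> **(c)** For some constant $\alpha>0$, every such MDP has a policy of size $\mathrm{poly}(s,K,H)$ whose expected return is at least $\alpha$ times the optimum.

**Remarks.** The implication from (a) to (b) shows that Theorem 2 cannot be made unconditional without proving $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$.

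Stochastic transitions are essential. In a deterministic MDP, any two non-bisimilar states are separated by the rewards along some action sequence of length at most $K$ (Moore, 1956). Running one such sequence for each pair of classes gives a polynomial-size encoder.

### 3.4. KROPE Has Efficient Encoders

KROPE needs to predict only the *mean* of the next feature vector. A bisimulation must predict its whole distribution (see Ni et al., 2024, on this distinction). The next result is elementary and uses Krylov-type features, as in Ghosh & Bellemare (2020).

> **Theorem 4.** For every one-action MDP with a simulator of size $s$ and every $\varepsilon\in(0,1)$, there is a deterministic feature map $\phi$ of circuit size $\mathrm{poly}(s,H,1/\varepsilon)$ with $\mathrm{poly}(H,1/\varepsilon)$ output bits such that:
>
> **(a)** $|\phi(x)^\top\phi(y)-k^\pi(x,y)|\le\varepsilon$ for all $x,y$.
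>
> **(b)** For every $\theta$ there is $\theta'$ with $\|\mathcal Tf_\theta-f_{\theta'}\|_\infty\le\varepsilon(1+\|\theta\|)$.
>
> **(c)** For a ridge weight depending only on $H$ and $\varepsilon$, and for every $\mu$, the update (3) is a contraction with modulus $1-1/(4H)$. Its fixed point satisfies $\|f_\theta-\mathcal Tf_\theta\|_{L^2(\mu)}\le\varepsilon$.

On the environments of Theorem 2, these features use $n^{O(\delta)}$ bits for any fixed $\varepsilon$.

> **Takeaway #2: Two routes to stability.** The kernel route to stable evaluation is always available to a polynomial-size encoder. The aggregation route can be unavailable to all of them, even when the aggregated model is small and known.

## 4. Limitations and Future Work

Our environments are algebraic worst cases with large polynomial exponents. We make no claim that common benchmarks behave like them. The lower bound in Theorem 2 holds for infinitely many sizes, because a worst-case complexity assumption supplies only that. Its proof uses a SAT oracle once, and we do not know whether $\mathsf{PSPACE}\not\subseteq\mathsf{P/poly}$ suffices.

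Theorem 4 concerns the existence of features and population LSPE. It does not show that semi-gradient training finds those features. A useful next step would be to identify conditions on stochastic dynamics, weaker than distinct abstract rewards, that guarantee efficient bisimulation encoders.

## 5. Conclusion

We studied whether the target of bisimulation-based learning can be represented efficiently. The map onto a small, explicit latent model can hide any polynomial-space computation. Under standard complexity assumptions, this prevents efficient encoders from compressing the state and prevents efficient policies from acting well. The kernel relaxation used by KROPE is always efficiently representable and is enough for stable policy evaluation.

## Appendix A. Background

The proofs use two published results. Throughout, $O$ is either the empty oracle or SAT, and $\ell$ ranges over powers of two.

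**Fact 1 (Average-case hardness; Goldreich & Levin, 1989; Sudan et al., 2001).** There are functions $\beta_\ell:\{0,1\}^\ell\to\{0,1\}$, uniformly computable in polynomial space, with the following property. Suppose that for all large $\ell$, circuits of size $\mathrm{poly}(\ell)$ with $O$-gates agree with $\beta_\ell$ on at least a $1/2+1/\mathrm{poly}(\ell)$ fraction of inputs. Then $\mathsf{PSPACE}\subseteq\mathsf P^O/\mathsf{poly}$.

One can take the multilinear extension of a paddable $\mathsf{PSPACE}$-complete language, composed with the Hadamard code. The list decoder uses the approximating circuit as a black box, so the statement holds with oracle gates (see Klivans & van Melkebeek, 2002).

**Fact 2 (Sampling witnesses; Jerrum et al., 1986; Bellare et al., 2000).** Given a satisfiable circuit and $\eta>0$, a randomized algorithm with a SAT oracle samples within total variation $\eta$ of the uniform distribution on satisfying assignments. Its running time is polynomial in the circuit size and $1/\eta$.

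## Appendix B. Theoretical Results

Section B.1 builds the simulator. Section B.2 proves two supporting lemmas, and Section B.3 proves the theorems.

### B.1. Validity of the Construction

For $p\in\mathbb F^\nu$, let $p[j\leftarrow a]$ denote $p$ with coordinate $j$ replaced by $a$.

**Lemma 1 (Arithmetization).** Let $h$ be as in Theorem 1. There are $T,\nu\le\mathrm{poly}(m)$ and indices $j_1,\dots,j_T$ with the following property. For every field $\mathbb F$ of characteristic two and size $Q\ge2^k$, there are a vector $p^0\in\mathbb F^\nu$ and, for each $w$, polynomials $f_0^w,\dots,f_T^w$ on $\mathbb F^\nu$ such that:

1. Each $f_i^w$ has degree at most $3$ in each variable.
2. A circuit of size $\mathrm{poly}(N,m,Q)$ computes $(w,p)\mapsto f_0^w(p)$.
3. For $i\ge1$,
$$f_i^w(p)=B_{i,p}\big(f_{i-1}^w(p[j_i\leftarrow0]),\ f_{i-1}^w(p[j_i\leftarrow1])\big),$$
where $B_{i,p}(a,b)$ is $ab$, or $a+b-ab$, or $(1-p_{j_i})a+p_{j_i}b$. The choice depends only on $i$.
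4. $f_T^w(p^0)=\mathrm{enc}(h(w))$ for a fixed injection $\mathrm{enc}:\{0,1\}^k\to\mathbb F$.

*Proof.* Consider the machine that receives an index $\iota\in\{0,1\}^{\log_2k}$ and accepts if bit $\iota$ of $h(w)$ is $1$. Its configurations have $O(m)$ bits. We may assume that it has a unique accepting configuration, which is absorbing.

Following Stockmeyer & Meyer (1973), express reachability in $2^j$ steps by
$$R_j(a,b)=\exists c\,\forall a',b'\ \big[(a',b')\in\{(a,c),(c,b)\}\Rightarrow R_{j-1}(a',b')\big].$$
Unrolling $O(m)$ levels gives a prenex formula for acceptance with free variables $\iota$. The one-step relation $R_0$ occurs once. It is a circuit of size $\mathrm{poly}(m)$ in two configurations and one input bit.

Introduce innermost existential variables for the gates, for the input bit $z$, and for its address $\mathrm{ad}$. The quantifier-free part becomes a CNF conjoined with the constraint $z=w_{\mathrm{ad}}$.

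Next, replace the CNF occurrences of each variable $v$ by fresh innermost existential copies $v_1,\dots,v_j$. Add the clauses $v\Rightarrow v_1,\ v_1\Rightarrow v_2,\ \dots,\ v_j\Rightarrow v$. Each copy now occurs three times. Each original variable occurs at most twice in the CNF, and possibly in the constraint.

Let $\tilde w$ be the multilinear extension of $w$, padded with zeros. Writing a negated variable $v$ as $1-v$, set
$$f_0^w=\big[z\,\tilde w(\mathrm{ad})+(1-z)(1-\tilde w(\mathrm{ad}))\big]\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l}(1-l)\Big).$$
This polynomial satisfies items 1 and 2.

Eliminate the quantifiers from the inside out, using $ab$ for $\forall$ and $a+b-ab$ for $\exists$. Before each quantifier, and after the last one, apply the third rule to every variable in turn. That rule preserves values on Boolean inputs, makes one variable linear, and raises no other degree. A quantifier is thus always applied to a multilinear polynomial and produces individual degrees at most $2$. This proves items 1 and 3, with $T=O(\nu^2)$.

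Finally, $f_T^w$ is the multilinear extension of $\iota\mapsto h(w)_\iota$. In characteristic two, its $k$ coefficients lie in $\mathbb F_2$ and are in bijection with $h(w)$. Let $\vartheta$ generate $\mathbb F$ over $\mathbb F_2$. Define $p^0$ by setting $\iota=(\vartheta,\vartheta^2,\vartheta^4,\dots)$ and all other variables to $0$. The monomials become $1,\vartheta,\dots,\vartheta^{k-1}$. These are linearly independent over $\mathbb F_2$ because $k\le\log_2Q$, which proves item 4. ∎

**The simulator.** Let $\chi$ be the polynomial of degree at most $3$ with $\chi(\xi_1)=\chi(\xi_3)=0$ and $\chi(\xi_2)=\chi(\xi_4)=1$. The states and their images under $\phi^*$ are as follows.

- A point state $(w,i,p,\lambda,v_1,v_2)$ has $0\le i\le T$, $p\in\mathbb F^\nu$ and $\lambda,v_1,v_2\in\mathbb F$. Its image is $(i,u)$, where
$$u=\big(v_1,\ v_2+\lambda f_i^w(p)\big).$$
- A curve state $(w,i,p,\Lambda,g)$ has $1\le i\le T$, $\deg\Lambda\le3$ and $\deg g\le13$. Its image is $(i,e)$, where
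$$e(\xi)=g(\xi)+\Lambda(\xi)\,f_{i-1}^w\big(p[j_i\leftarrow\chi(\xi)]\big).\tag{4}$$
- A read-out state $(w,[u,j])$ has image $[u,j]$.

The second term of (4) has degree at most $3+3\cdot3=12$. Hence $e$ is a curve and $e_{13}=g_{13}$. Every state receives the reward of its image. The transitions are:

1. At a point state with $i\ge1$, expand
$$v_2+\lambda B_{i,p}(a,b)=\kappa_0+\kappa_1a+\kappa_2b+\kappa_3ab$$
in indeterminates $a,b$. Draw $g$ uniformly from $\Pi^{-1}(v_1,\kappa_0)$. Move to $(w,i,p,\Lambda,g)$, where $\Lambda$ interpolates
$$\Lambda(\xi_1)=\kappa_3,\quad\Lambda(\xi_2)=1,\quad\Lambda(\xi_3)=\kappa_1-\kappa_3g(\xi_2),\quad\Lambda(\xi_4)=\kappa_2-g(\xi_1).$$
2. At a curve state, draw $\xi\in\mathbb F$ uniformly and move to $(w,\,i-1,\,p[j_i\leftarrow\chi(\xi)],\,\Lambda(\xi),\,\xi,\,g(\xi))$.
3. At a point state with $i=0$, compute $u$ by evaluating $f_0^w(p)$, and move to $(w,[u,0])$.
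4. At a read-out state, increment $j$ modulo $Q^2$.

A curve is specified freely by $e_{13}$ and its values at thirteen distinct nodes that include $\xi_1,\dots,\xi_4$. On a fiber of $\Pi$, the value at $\xi_4$ is determined by the other twelve. So every fiber has $Q^{12}$ elements and can be sampled exactly from fair bits. No transition or reward evaluates $f_i^w$ for $i\ge1$. The simulator therefore has size $\mathrm{poly}(N,m,Q)$.

**Lemma 2.** The map $\phi^*$ is an exact bisimulation with latent model $\mathcal L_{T,Q}$.

*Proof.* Rewards and transitions 3 and 4 agree by definition. After transition 2, the new point is $(\xi,e(\xi))$ by (4), as required.

For transition 1, fix the current state. Put $a=f_{i-1}^w(p[j_i\leftarrow0])$ and $b=f_{i-1}^w(p[j_i\leftarrow1])$. By (4),
$$\begin{aligned}
e(\xi_1)&=g(\xi_1)+\kappa_3a, & e(\xi_3)&=g(\xi_3)+\big(\kappa_1-\kappa_3g(\xi_2)\big)a,\\
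e(\xi_2)&=g(\xi_2)+b, & e(\xi_4)&=g(\xi_4)+\big(\kappa_2-g(\xi_1)\big)b.
\end{aligned}$$
The cross terms cancel, giving
$$\begin{aligned}
e(\xi_1)e(\xi_2)+e(\xi_3)+e(\xi_4)&=\big[g(\xi_1)g(\xi_2)+g(\xi_3)+g(\xi_4)\big]+\kappa_1a+\kappa_2b+\kappa_3ab\\
&=v_2+\lambda f_i^w(p).
\end{aligned}$$
Since $e_{13}=g_{13}=v_1$, we have $\Pi(e)=u$.

The map $g\mapsto e$ is injective. Indeed, $e(\xi_1)$ and $e(\xi_2)$ determine $g(\xi_1)$ and $g(\xi_2)$, these determine $\Lambda$, and then (4) determines $g$. All fibers have equal size, so the map is a bijection from $\Pi^{-1}(v_1,\kappa_0)$ to $\Pi^{-1}(u)$. Hence $e$ is uniform on $\Pi^{-1}(u)$. ∎

### B.2. Supporting Theoretical Results

**Lemma 3 (Separation).** Let $Q\ge14T$. Let $(U_t)$ and $(U'_t)$ be adapted to a common filtration and start at point states in layer $T$ of $\mathcal L_{T,Q}$. Suppose that, given the common past, each moves according to $\mathcal L_{T,Q}$. Put $S_t=2\bar r(U_t)-1$ and $S'_t=2\bar r(U'_t)-1$. Then
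$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[S_tS'_t]\le\Pr[U_0=U'_0]+14T/Q.$$

*Proof.* Distinct points move to distinct curves. From distinct curves $e\ne e'$, the next points can coincide only if the abscissa drawn by the first process is a root of $e-e'$. This has conditional probability at most $13/Q$. So the two points in layer $0$ coincide with probability at most $\Pr[U_0=U_0']+13T/Q$. On that event, $(1-\gamma)\sum_t\gamma^tS_tS_t'\le1$.

Otherwise, from time $2T+1$ onward, $S_tS_t'$ cycles through the values of a nontrivial character of $\mathbb F_2^{2\log_2Q}$. Each period sums to zero, so the partial sums have absolute value at most $Q^2/2$. Summation by parts gives
$$\sum_t\gamma^tS_tS'_t\le2T+1+Q^2/2\le Q^2.$$
Multiplying by $1-\gamma=Q^{-3}$ bounds this case by $1/Q$. ∎

We next define a pseudorandom matrix. It is the Nisan–Wigderson (1994) generator with its seed revealed, as in Kinne et al. (2012).

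Fix an integer $c\ge1$, and let $k$ be the largest power of two not exceeding $\log_2\ell$. Index a seed $\sigma\in\{0,1\}^{\ell^2}$ by $\mathbb F_\ell^2$. For a polynomial $\pi$ over $\mathbb F_\ell$ of degree at most $c$, let $\sigma_\pi\in\{0,1\}^\ell$ be the restriction of $\sigma$ to the graph of $\pi$. There are $\ell^{c+1}\ge k\ell^c$ such polynomials. Let $A(\sigma)\in\mathbb F_2^{k\times\ell^c}$ have entries $\beta_\ell(\sigma_\pi)$, taken over the first $k\ell^c$ of them.

**Lemma 4.** Let $\sigma$ and $A'\in\mathbb F_2^{k\times\ell^c}$ be uniform and independent. Suppose that for all large $\ell$, randomized circuits of size $\mathrm{poly}(\ell)$ with $O$-gates distinguish $(\sigma,A(\sigma))$ from $(\sigma,A')$ with advantage at least a constant $\alpha>0$. Then $\mathsf{PSPACE}\subseteq\mathsf P^O/\mathsf{poly}$.

*Proof.* Replace the entries by uniform bits one at a time. The hybrid argument yields a polynomial-size circuit that predicts some entry $\beta_\ell(\sigma_\pi)$ from $\sigma$ and the earlier entries, with probability at least $1/2+\alpha/(k\ell^c)$.

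Fix its coins and the seed bits outside the graph of $\pi$ so that this probability does not decrease. Distinct graphs share at most $c$ positions. Each earlier entry therefore depends on at most $c$ of the remaining bits and can be read from a table of size $2^c$. The result is a polynomial-size circuit that predicts $\beta_\ell$ on a uniform input, so Fact 1 applies. ∎

### B.3. Main Theoretical Results

**Proof of Theorem 1.** Take $T$ from Lemma 1. Let $Q$ be the least power of two that is at least $\max\{16,m,14T/\varepsilon\}$, and set $x_w=(w,T,p^0,1,0,0)$. Part (a) follows from the construction. Part (b) follows from Lemma 2 and
$$\phi^*(x_w)=\big(T,\,(0,\mathrm{enc}(h(w)))\big).$$

For (c), fix any latent model for $\phi$. For each pair $(x,z)$, choose a coupling $\omega_{x,z}$ of $P_x$ and $\bar P_z$ that is optimal in (1). Set $X_0=x_W$, $X_0'=x_{W'}$ and $Z_0=\phi(x_W)$.

Generate the latent trajectory $(Z_t)$ from $Z_0$ using fresh randomness. Then draw successively, and independently of each other,
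$$X_{t+1}\sim\omega_{X_t,Z_t}(\cdot\mid Z_{t+1}),\qquad X'_{t+1}\sim\omega_{X'_t,Z_t}(\cdot\mid Z_{t+1}).$$
This construction has two properties.

1. Given all three processes up to time $t$, the pair $(X_{t+1},Z_{t+1})$ has law $\omega_{X_t,Z_t}$, and likewise for $X'$. By Lemma 2, the processes $\phi^*(X_t)$ and $\phi^*(X'_t)$ satisfy the hypotheses of Lemma 3.
2. Given $V$ and the whole latent trajectory, $X$ and $X'$ are independent and identically distributed.

Let $\tau$ be independent of everything else, with $\Pr[\tau=t]=(1-\gamma)\gamma^t$. Unrolling (1) gives
$$\Delta:=\mathbb E\,d(X_0,Z_0)=\mathbb E|r(X_\tau)-\bar r(Z_\tau)|.$$
Put $S=2r(X_\tau)-1$, $S'=2r(X'_\tau)-1$ and $\bar S=2\bar r(Z_\tau)-1$. Since $S=\pm1$ and $|\bar S|\le1$, we have $1-2\Delta=\mathbb E[S\bar S]$.

Let $\mathcal G$ be generated by $V$, $\tau$ and the latent trajectory. By Cauchy–Schwarz and property 2,
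$$(1-2\Delta)^2\le\mathbb E\big[\mathbb E[S\mid\mathcal G]^2\big]=\mathbb E[SS'].$$
Lemma 3 bounds the right side by $\Pr[h(W)=h(W')]+\varepsilon$. Taking the infimum of $\Delta$ over latent models proves (c). ∎

**Proof of Theorem 2.** *The environments.* For $w=(\sigma,y)\in\{0,1\}^{\ell^2}\times\{0,1\}^{\ell^c}$, let
$$h(w)=A(\sigma)\,y\in\mathbb F_2^k.$$
A machine can compute this product one matrix entry at a time. For large $\ell$ it uses work space $m=\ell^{C_0}$, where $C_0\ge1$ does not depend on $c$.

Let $M_\ell$ be given by Theorem 1 with $\varepsilon=1/\ell$ and a uniform input $W=(\sigma,Y)$. There is a constant $C\ge1$, independent of $c$, such that the horizon, the number of latent states, and $n-\ell^c$ are at most $\ell^C$ for large $\ell$.

Choose $c\ge(C+1)/\delta$, so that $n^\delta\ge\ell^{C+1}$. The bounds on the horizon and the number of classes follow. Also, for large $\ell$,
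$$n-n^\delta\le\ell^c+\ell^C-\ell^{C+1}\le\ell^c-\ell.$$

*A good encoder finds collisions.* Suppose the conclusion fails. Since $D\le1/2$ always, there are $\alpha>0$ and admissible encoders with $D(\phi_\ell)\le1/2-\alpha$ for all large $\ell$.

Put $Z=\phi_\ell(x_W)$, and let $Y'$ be a conditionally independent copy of $Y$ given $(\sigma,Z)$. Theorem 1(c) with $V=\sigma$ gives
$$\Pr[A(\sigma)Y=A(\sigma)Y']\ge4\alpha^2-1/\ell.\tag{5}$$

*The collisions are nontrivial.* Fix $\sigma$, and let $P(y,z)$ be the conditional joint law of $(Y,Z)$. Then
$$\Pr[Y=Y'\mid\sigma]=\sum_z\frac{\sum_yP(y,z)^2}{\sum_yP(y,z)}\le\sum_z\max_yP(y,z)\le2^{\ell^c-\ell}\,2^{-\ell^c}=2^{-\ell}.$$
For an independent uniform matrix $A'$, it follows that
$$\Pr[A'Y=A'Y']\le2^{-\ell}+2^{-k}=o(1).\tag{6}$$

*The distinguisher.* On input $(\sigma,A)$, draw $Y$ and the encoder's coins, and compute $Z$. Use Fact 2, with $\eta=1/\ell$, to draw a nearly uniform pair of a string $Y'$ and coins on which the encoder maps $x_{(\sigma,Y')}$ to $Z$. Accept if $AY=AY'$.

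This is a circuit of size $\mathrm{poly}(\ell)$ with SAT gates. By (5) and (6), its advantage is at least $4\alpha^2-o(1)$. Lemma 4 gives $\mathsf{PSPACE}\subseteq\mathsf{P^{NP}/poly}$. ∎

**Proof of Corollary 1.** For an exact bisimulation, $\mathcal T$ maps $\mathcal F^{\phi^*}$ into itself, so $\mathrm{IBE}(\phi^*)=0$. It remains to show $D(\phi)\le2\,\mathrm{IBE}(\phi)$, and we may assume $\mathrm{IBE}(\phi)<1/2$.

For $x,x'$ in one cell and $f\in\mathcal F^\phi$, we have $|\mathcal Tf(x)-\mathcal Tf(x')|\le2\,\mathrm{IBE}(\phi)$. Taking $f=0$ shows that the two binary rewards are equal. Taking $f$ to be $H$ times the indicator of a union of cells then gives
$$\gamma H\,\|\phi_\#P_x-\phi_\#P_{x'}\|_{\mathrm{TV}}\le2\,\mathrm{IBE}(\phi).$$
Define a latent model from one representative of each cell. Inequality (2) gives $D(\phi)\le2\,\mathrm{IBE}(\phi)$. ∎

**Proof of Theorem 3.** *(a) ⇒ (b).* Let $\sim_0$ relate all states. Let $x\sim_{j+1}y$ if, for every action, $x$ and $y$ have equal rewards and give equal probability to each $\sim_j$-class.

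These relations successively refine one another. By induction, states merged by the given bisimulation remain related, so each relation has at most $K$ classes. Thus $\sim_K$ is stable and defines an exact bisimulation.

To decide $x\sim_{j+1}y$, enumerate the actions and the successors $z$ of $x$. For each, count the random tapes that take $x$, and those that take $y$, to a state $\sim_j$-related to $z$. The recursion has depth $j+1$ and uses space $\mathrm{poly}(s,j)$.

By (a), the relation $\sim_K$ has a circuit of size $\mathrm{poly}(s,K)$. Comparing the input with one hard-wired representative of each class gives the encoder.

*(b) ⇒ (c).* Compose the encoder with a table holding an optimal policy of the latent MDP. The resulting policy is optimal.

*(c) ⇒ (a).* Start from $M_\ell$, for any fixed $\delta$, and make the point states in layer $0$ absorbing. Let the actions be curves. Add a register $o\in\mathbb F^2\cup\{\star,\bot\}$, initially $\star$.

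The original state evolves independently of the actions. The register changes only at curve states. If the action there is $\hat e$ and the simulator draws $\xi$, then
$$o\leftarrow\begin{cases}(\xi,\hat e(\xi))&\text{if }o\in\{\star,\Pi(\hat e)\},\\ \bot&\text{otherwise.}\end{cases}$$
The reward is $1$ in layer $0$ if $o$ equals the latent point $u$, and it is $0$ everywhere else.

The simulator has size $\mathrm{poly}(\ell)$, because $u$ is easy to compute in layer $0$. Since $\xi$ is the first coordinate of the next latent point, $(x,o)\mapsto(\phi^*(x),o)$ is an exact bisimulation for every action. It has $\mathrm{poly}(\ell)$ classes.

Announcing the true latent curve at each curve state reaches the rewarding states with probability one. All runs reach layer $0$ at the same time. So the policy in (c) has size $\mathrm{poly}(\ell)$ and succeeds with probability at least $\alpha$.

Suppose an announcement $\hat e$ differs from the latent curve $e$. Except with probability $13/Q$, the register then differs from the next latent point. In that case the next announcement either sets the register to $\bot$ or again differs from the latent curve. Thus a wrong first announcement leads to success with probability at most $13T/Q\le1/\ell$.

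The first announcement is therefore correct with probability at least $\alpha-1/\ell$. When it is correct, $\Pi(\hat e)=(0,\mathrm{enc}(A(\sigma)Y))$.

On input $(\sigma,A)$, draw $Y$, run the policy up to its first announcement, and accept if $\Pi(\hat e)=(0,\mathrm{enc}(AY))$. For $A=A(\sigma)$ this test accepts with probability at least $\alpha-1/\ell$. For an independent uniform matrix it accepts with probability at most $\Pr[Y=0]+2^{-k}=o(1)$. The test uses no oracle, so Lemma 4 gives (a). ∎

**Proof of Theorem 4.** Set $\eta=\varepsilon/(135H^2)$, $G=\lceil1/\eta\rceil$ and $J=\lceil2H\ln(1/\eta)\rceil$, so that $\gamma^{J/2}\le\eta$. Define
$$\psi(x)=G^{-1/2}\big(\mathbf 1[r(x)\ge j/G],\ \mathbf 1[r(x)<j/G]\big)_{j=1}^G,\qquad \phi^\circ(x)=\big(\gamma^{t/2}P^t\psi(x)\big)_{t=0}^{J-1}.$$
Then $\|\psi(x)\|=1$ and $\|\phi^\circ(x)\|\le\sqrt H$.

Estimate $\phi^\circ(x)$ by averaging rollouts of length $J$. By Hoeffding's inequality and a union bound over the at most $2^n$ states, some fixed list of $\mathrm{poly}(n,G,J)$ random tapes gives Euclidean error at most $\eta/2$ at every state. Hard-wire these tapes and round the output. This gives a map $\phi$ of the stated size and length with $\|\phi(x)-\phi^\circ(x)\|\le\eta$ for all $x$.

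*(a)* The product $\psi(x)^\top\psi(y)$ is within $1/G$ of $1-|r(x)-r(y)|$. The total kernel error is therefore at most
$$H/G+H\gamma^J+2\sqrt H\eta+\eta^2\le5H\eta\le\varepsilon.$$

*(b)* Let $\rho$ be the unit vector with entries $G^{-1/2}$ on the "$\ge$" coordinates of the first block. Then $\rho^\top\phi^\circ=\lfloor Gr\rfloor/G$, so $|r-\rho^\top\phi|\le2\eta$.

Let $\Gamma$ be $\sqrt\gamma$ times the left shift of blocks, with the last block set to zero. The vectors $\gamma P\phi^\circ$ and $\Gamma\phi^\circ$ differ only in the last block, by norm at most $\eta$. Hence $\|\gamma P\phi(x)-\Gamma\phi(x)\|\le3\eta$ for all $x$, and
$$\|\mathcal Tf_\theta-f_{\rho+\Gamma^\top\theta}\|_\infty\le2\eta+3\eta\|\theta\|.\tag{7}$$

*(c)* Take $\sqrt\zeta=12H\eta$. Let $\mathcal R(g)$ be the ridge solution for a target $g$, which is linear in $g$. Comparing the ridge objective at $\mathcal R(g)$ with its value at any $v$ gives
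$$\max\big\{\sqrt\zeta\,\|\mathcal R(g)\|,\ \|f_{\mathcal R(g)}-g\|_{L^2(\mu)}\big\}\le\|g-f_v\|_\infty+\sqrt\zeta\,\|v\|.\tag{8}$$

Apply (8) with $g=\gamma Pf_\theta$ and $v=\Gamma^\top\theta$. The linear part of the update has norm at most
$$\sqrt\gamma+3\eta/\sqrt\zeta\le1-\frac1{2H}+\frac1{4H}=1-\frac1{4H}.$$
With $g=r$ and $v=\rho$, (8) gives $\|\mathcal R(r)\|\le2$. The fixed point thus satisfies $\|\theta\|\le8H$.

Finally, apply (7) and (8) at the fixed point, with $g=\mathcal Tf_\theta$ and $v=\rho+\Gamma^\top\theta$. This gives
$$\|f_\theta-\mathcal Tf_\theta\|_{L^2(\mu)}\le27H\eta+108H^2\eta\le\varepsilon.\qquad∎$$
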